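# Uniprior Index Coding on Generalized Cycles: Exact Lengths for Seven Receivers and a Factor-Two Gap for Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized cycle is a uniprior index coding problem whose $n$ messages are the edges of an Eulerian directed graph on the receivers. Mareedu and Krishnan placed its optimal rate between $n-\tau_e$ and $n-\nu_e$, where $\tau_e$ is the feedback edge number and $\nu_e$ is the cycle packing number. We prove two lower bounds that go past $n-\tau_e$. The first holds for all codes, linear or not, and solves every generalized cycle with at most seven receivers and any number of messages. For these problems the cyclic code is optimal at every block length, and the optimal length has a closed form. The second holds for vector linear codes. For every $\epsilon>0$ we construct a generalized cycle with $n-\tau_e\le(1/2+\epsilon)n$ on which every linear code, over every finite field and of every block length, has rate at least $(1-\epsilon)n$. This factor of two is the largest possible.

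## I. Introduction

In index coding [1], [2], a source broadcasts to receivers that already hold some of its messages, and tries to meet their demands with few transmissions. The problem is *uniprior* if no two receivers hold the same message. The case of one known message per receiver is solved [3]. Mareedu and Krishnan [4] allow larger side-information sets and study *generalized cycles*, in which every message is demanded once and every receiver demands as many messages as it knows. They bound the optimal rate from below by $n-\tau_e$ and give a *cyclic code* of length $n-\nu_e$. By a theorem of Seymour [5], the two agree when the underlying graph has no minor in the Petersen family.

For uniprior problems in which each message is demanded once, cyclic codes are known to be optimal for three receivers [6] and for four [7]. The result of [4] covers all generalized cycles with five receivers. Six receivers can be handled by deleting one of them and applying the min–max theorem of [8]. Each of these arguments shows that the cyclic code meets the bound $n-\tau_e$. With seven receivers it can fail to do so, and a different converse is needed. Our contributions are the following.

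- *A new converse:* We prove an entropy bound for seven receivers that can exceed $n-\tau_e$ (Proposition 1). It gives a problem with 15 messages whose rate is $21/2$, strictly between the bounds $10$ and $11$ of [4].
- *Exact lengths up to seven receivers:* For every generalized cycle with at most seven receivers, the cyclic code is optimal among all codes, for every field and block length. We give its length explicitly (Theorem 1).
- *The worst case for linear codes:* Over generalized cycles, the supremum of the ratio between the best vector linear rate and $n-\tau_e$ is exactly two. This holds even if the field and block length are chosen after the problem (Theorem 2).

Several ingredients have precedents. The first converse uses submodularity in the manner of [9], [10]. Our seven-receiver example extends the 3-fence of the linear ordering polytope [11], and the related half-integral points are known [12]. We derive the polyhedral facts directly, because we also need an integer rounding property.

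The closest work to Theorem 2 is [13], which separates coding capacity from the cut bound in undirected multiple-unicast networks. Its Lemma 10.1 bounds affine protocols by charging each edge the rank of a matrix difference, and we use that idea. Our problem has no sources and sinks, so we apply it to eigenspaces and Jordan chains. A factor of two in the rate also requires $\tau_e$ to be nearly half of all the edges, which a large ratio between $\tau_e$ and the coding gain does not give by itself.

*Notation and standard facts:* Directed graphs may have parallel edges. A directed graph is *balanced* if in-degree equals out-degree at every vertex. We write $\nu_e$ for the maximum number of edge-disjoint directed cycles, and $\tau_e$ for the minimum number of edges meeting all directed cycles. Equivalently, $\tau_e$ is the least number of backward edges in a linear order of the vertices. Every graph in the Petersen family is connected, with 15 edges and at least six vertices. A graph that becomes planar after deleting one vertex has no minor in this family (see [14]). We also use Franklin's theorem that $K_7$ does not embed in the Klein bottle [15].

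## II. Preliminaries: Index Coding on Generalized Cycles

Following [4], we identify a generalized cycle with a connected, balanced, loopless directed graph $\mathcal G$ with $m$ vertices and $n$ edges. The vertices are the receivers. An edge $u\to v$ is a message in $\mathbb F_q^t$ that is known only to $u$ and demanded only by $v$.

An index code of length $l$ is a map $\mathbb E:\mathbb F_q^{nt}\to\mathbb F_q^l$ such that every receiver can recover its demands from the codeword and its side-information. Its rate is $l/t$, and it is *linear* if $\mathbb E$ is linear. We write $\beta_q(t,\mathcal G)$ for the least length of any code, and $l^*$ for the least length of a linear code with $t=1$. The broadcast rate is
$$\beta_q(\mathcal G)=\lim_{t\to\infty}\frac{\beta_q(t,\mathcal G)}{t}=\inf_t\frac{\beta_q(t,\mathcal G)}{t}.$$

Theorem 1 of [4] states that
$$n-\tau_e\le\beta_q(\mathcal G)\le\beta_q(1,\mathcal G)\le l^*\le n-\nu_e.\tag{1}$$
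The cyclic code attains the last quantity. It decomposes $\mathcal G$ into $\nu_e$ cycles and sends $k-1$ differences of consecutive messages for each cycle of length $k$. At block length $t$, the cyclic code means the same code on the graph in which every edge is replaced by $t$ parallel edges.

**Seymour's theorem [5].** *If a balanced directed graph has no Petersen-family minor in its underlying graph, then $\nu_e=\tau_e$.*

## III. Net Exchange: Modeling and a New Bound

### A. Modeling a generalized cycle by a circulation

A *circulation* on the set of receivers is a real array $w$ with $w_{uv}=-w_{vu}$ and $\sum_v w_{uv}=0$ for all $u$. Its *support* is the undirected graph of pairs with $w_{uv}\ne0$. The *triangle* $(u,v,x)$ is the circulation with one unit on each of $u\to v$, $v\to x$ and $x\to u$. Triangles span the space of circulations. For an antisymmetric array $z$, put $\langle w,z\rangle=\sum_{\{u,v\}}w_{uv}z_{uv}$.

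**Definition 1.** If a balanced graph has $c_{uv}$ edges from $u$ to $v$, its *net exchange* is the circulation $w_{uv}=c_{uv}-c_{vu}$. Define
$$\operatorname{ord}(w)=\max_{\prec}\sum_{u\prec v}w_{uv},\qquad \|w\|=\min\Big\{\sum_T\lambda_T:\ w=\sum_T\lambda_TT,\ \lambda_T\ge0\Big\},$$
where $\prec$ ranges over linear orders and $T$ over triangles. For integral $w$, let $[w]$ be the same minimum with integer coefficients.

An order gives each triangle the value $\pm1$, so $\operatorname{ord}(w)\le\|w\|\le[w]$.

**Lemma 1.** *A loopless balanced graph with $n$ edges and net exchange $w$ satisfies*
$$n-\tau_e=\tfrac12\big(n+\operatorname{ord}(w)\big),\qquad n-\nu_e=\tfrac12\big(n+[w]\big).$$

*Proof.* The sum $\sum_{u\prec v}w_{uv}$ counts forward edges minus backward edges. This gives the first identity.

A maximum cycle packing of a balanced graph uses every edge, and a cycle of length $k$ is a sum of $k-2$ triangles. Hence $[w]\le n-2\nu_e$.

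Adding a 2-cycle raises $\nu_e$ by at least one. Deleting a 2-cycle lowers $\nu_e$ by at most one: if its edges lie in two different cycles of a packing, the rest of those cycles is a closed trail, which contains a cycle. So neither operation changes $n-2\nu_e$. These operations turn our graph into a union of $[w]$ directed triangles, for which $n-2\nu_e\le3[w]-2[w]=[w]$. ∎

### B. A converse for seven receivers

**Definition 2.** A *labeling* of seven receivers names them $o,a_1,a_2,a_3,b_1,b_2,b_3$. Put
$$\operatorname{fen}(w)=\max_{\text{labelings}}\ \sum_{i=1}^3\big(w_{b_io}+w_{b_ia_i}\big).$$
With fewer than seven receivers, put $\operatorname{fen}(w)=0$.

**Proposition 1.** *Every index code for a generalized cycle with seven receivers has rate at least $\frac12(n+\operatorname{fen}(w))$.*

*Proof.* Some codeword has at least $q^{nt-l}$ preimages. Let $X$ be uniform on them, and measure entropy in units of $t\log q$. Then $H(X)\ge n-l/t$, and each message has entropy at most one. Let $U_v$ consist of all messages entering or leaving $v$. Since the codeword is fixed, the messages leaving $v$ determine $U_v$.

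Fix a labeling. Let $Z$ consist of the messages $o\to b_i$ and $a_i\to b_i$, for all $i$. Let $n^+$ be their number, and $n^-$ the number of messages in the reverse directions. The other messages are:

- the messages $o\to a_i$, which we denote by $S_i$;
- the $\alpha_i$ messages from $a_i$ to receivers other than $b_i$;
- the $\gamma_i$ messages from $b_i$ to receivers other than $o$ and $a_i$.

Write $h(\cdot)=H(\cdot\mid Z)$ and $g(\cdot)=H(\cdot\mid Z,U_o)$. Every message leaving $o$ is in $Z$ or in some $S_i$, so
$$h(U_o)\le\sum_i h(S_i).\tag{2}$$

Let $Y_{ij}$ consist of the messages between $\{a_i,b_i\}$ and $\{a_j,b_j\}$, in both directions, and let $\{i,j,k\}=\{1,2,3\}$. The variables $Z,U_o,Y_{ij},Y_{ik}$ contain everything leaving $a_i$, so they determine $U_{a_i}$. They then determine everything leaving $b_i$, and hence $U_{b_i}$. Therefore $g(X)=g(Y_{12},Y_{13},Y_{23})$, and Han's inequality for three variables gives
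$$2g(X)\le\sum_i g(Y_{ij},Y_{ik})\le\sum_i g(U_{a_i},U_{b_i}).\tag{3}$$

Only $\gamma_i$ of the messages leaving $b_i$ lie outside $U_o$ and $U_{a_i}$. Also, $S_i$ is part of both $U_o$ and $U_{a_i}$. Thus
$$g(U_{a_i},U_{b_i})\le g(U_{a_i})+\gamma_i\le h(U_{a_i})-h(S_i)+\gamma_i\le\alpha_i-h(S_i)+\gamma_i.\tag{4}$$
Combining (2)–(4),
$$2h(X)=2h(U_o)+2g(X)\le\sum_i\big(h(S_i)+\alpha_i+\gamma_i\big)\le n-n^+-n^-.$$
Since $n-l/t\le H(X)\le n^++h(X)$, we get $l/t\ge\frac12(n+n^--n^+)$. Finally, $n^--n^+=\sum_i(w_{b_io}+w_{b_ia_i})$. ∎

**Example 1.** For a labeling, let $\Phi$ be the generalized cycle with the 15 messages
$$o\to a_i,\qquad b_i\to o,\qquad b_i\to a_i,\qquad a_i\to b_j\quad(i\ne j).$$
We also write $\Phi$ for its net exchange. For $i\neq j$, put $T_{ij}=(o,a_i,b_j)$, $A_{ij}=(a_i,b_j,a_j)$ and $B_{ij}=(b_i,a_i,b_j)$. Then
$$2\Phi=\sum_{i\ne j}(T_{ij}+A_{ij})=\sum_{i\ne j}(T_{ij}+B_{ij}).\tag{5}$$

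Let $z^*$ be the antisymmetric array with $z^*_{b_io}=z^*_{b_ia_i}=1$ and zero on all other pairs. No two of these six edges are consecutive, so $\langle T,z^*\rangle\le1$ for every triangle $T$. Since $\langle\Phi,z^*\rangle=6$, equation (5) gives $\|\Phi\|=6$ and $[2\Phi]=12$. The cyclic code with $t=2$ therefore has length 21, and Proposition 1 shows that
$$\beta_q(\Phi)=21/2.$$

By (1), $\nu_e\le4$ and $\tau_e\ge5$. The four cycles $(b_1,a_1,b_2,a_2)$, $(o,a_3,b_1)$, $(o,a_1,b_3)$ and $(o,a_2,b_3,a_3,b_2)$ show that $\nu_e=4$, so $[\Phi]=7$. The three edges entering $o$, together with $b_1\to a_1$ and $b_2\to a_2$, meet all cycles, so $\tau_e=5$. Neither end of (1) equals the broadcast rate.

## IV. Optimality of the Cyclic Code for Seven Receivers

### A. Irreducible circulations

**Definition 3.** A nonzero integral circulation $w$ is *irreducible* if no triangle $T$ satisfies $\|w-T\|=\|w\|-1$.

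**Proposition 2.** *An irreducible circulation on at most seven receivers equals $\Phi$ for some labeling. In particular, there is none on six or fewer receivers.*

*Proof.* Let $w$ be irreducible. In every optimal representation $w=\sum\lambda_TT$, all coefficients are less than one, since otherwise a whole triangle could be subtracted. In particular $[w]>\|w\|\ge\operatorname{ord}(w)$. By Lemma 1 and Seymour's theorem, the support $\Gamma$ of $w$ has a Petersen-family minor.

Take a basic optimal solution, and let $\mathcal T$ be its set of triangles with positive coefficients. These triangles are linearly independent. The *degree* of a pair of vertices is the number of triangles of $\mathcal T$ containing it. No pair has degree one, because $w$ is integral.

Suppose $\mathcal T$ has $f$ triangles, which cover $e$ pairs and $k$ vertices. The graph of covered pairs contains $\Gamma$, so it has a component with at least six vertices. Hence it is connected and $k\in\{6,7\}$. Independence gives $f\le e-k+1$, and so
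$$\sum_{\text{covered pairs}}(\text{degree}-2)=3f-2e\le e-3k+3\le3.\tag{6}$$
The value 3 is possible only if $k=7$ and $e=21$.

The *link* of a vertex $u$ is the graph with an edge $xy$ for each triangle of $\mathcal T$ on $\{u,x,y\}$. The degree of $x$ in this link is the degree of the pair $ux$.

*Step 1: no link contains a 3-cycle with two vertices of degree two.*

Suppose the link of $u$ contains the 3-cycle $xyv$, and the pairs $ux$ and $uy$ have degree two. We have
$$(u,x,y)+(u,y,v)+(u,v,x)=(x,y,v).$$
Consider the signed coefficients of the three triangles on the left, a negative sign meaning that the reverse triangle is used. They are nonzero and lie in $(-1,1)$. They are congruent modulo one, because $w_{ux}$ and $w_{uy}$ are integers. So at least two of them have the same value $\mu$.

Subtract $\mu$ times the left side from the representation, and add $\mu$ times the right side. If all three coefficients equal $\mu$, the cost falls by $2|\mu|$, contradicting optimality. Otherwise their cost $2|\mu|+(1-|\mu|)$ is replaced by the equal cost $1+|\mu|$, and one triangle now has coefficient one. This is also a contradiction.

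*Step 2: every covered pair has degree two.*

Each link has an even number of vertices of odd degree. So the pairs of odd degree form a graph with even degrees. By (6), there are only two possibilities to exclude.

In the first, one pair $uv$ has degree four and the others have degree two. The link of $u$ then contains two cycles meeting only at $v$. It has at most six vertices, so one of these is a 3-cycle. This contradicts Step 1.

In the second, the three pairs inside a three-element set $C$ have degree three, and the other 18 pairs have degree two. Let $f_i$ count the triangles with exactly $i$ vertices in $C$. Then
$$3f_3+f_2=9,\qquad 2f_2+2f_1=24,\qquad f_1+3f_0=12.$$
If $f_3=0$, then $f_0=3$. Three triangles on the four vertices outside $C$ share a vertex, and its link contradicts Step 1.

If $f_3=1$, delete the triangle on $C$. The remaining 14 triangles cover every pair twice, so each new link is a 6-cycle or two disjoint 3-cycles. The latter contradicts Step 1, because an original link has at most two vertices of degree three. The 14 triangles therefore form a closed surface of Euler characteristic $7-21+14=0$. By Franklin's theorem it is the torus. Coherently oriented, its triangles sum to zero, contradicting independence.

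*Step 3: $\mathcal T$ is a projective plane and $\|w\|=6$.*

By Steps 1 and 2, each link is 2-regular, has at most six vertices, and has no 3-cycle. So each link is a single cycle, and $\mathcal T$ triangulates a connected closed surface. Independence makes the surface nonorientable. Its Euler characteristic $k-e/3$ is nonnegative, and is zero only for $K_7$. By Franklin's theorem it is the projective plane.

Each $w_{uv}$ is an integer of absolute value less than two. Hence $w$ is a balanced orientation of $\Gamma$, and $\Gamma$ has even degrees. Such a graph on six vertices has at most 12 edges, whereas $\Gamma$ has at least 15. So $k=7$, $e=18$ and $f=12$.

Two adjacent triangles, coherently oriented, have signed coefficients that are congruent modulo one. Following an orientation-reversing closed path from $T$ gives $\lambda_T\equiv-\lambda_T\pmod 1$. Thus every coefficient is $1/2$, and $\|w\|=6$.

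*Step 4: $\Gamma=K_{3,3,1}$.*

The complement of $\Gamma$ in $K_7$ has even degrees and between three and six edges. It is therefore a single cycle or two edge-disjoint 3-cycles.

Suppose it is a 4-cycle, a 5-cycle, a 6-cycle, or two 3-cycles sharing a vertex. Deleting a vertex of degree six from $\Gamma$ leaves, respectively, two copies of $K_4$ sharing an edge, a wheel, a prism, or a wheel with a pendant edge. All are planar, so $\Gamma$ would have no Petersen-family minor.

Suppose the complement is one 3-cycle, on a set $C$. Then $w$ is nonzero on all 18 covered pairs, so the two triangles on each pair traverse it in the same direction. Consequently, entering and leaving edges alternate around every vertex. Each vertex of $C$ lies in four triangles, and no triangle contains two of them. So every triangle has exactly one vertex in $C$. Around a vertex outside $C$, the neighbours thus alternate between $C$ and its complement. It follows that each vertex of the oriented $K_4$ outside $C$ is a source or a sink of that $K_4$. This is impossible.

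The complement is therefore two disjoint 3-cycles, and $\Gamma=K_{3,3,1}$.

*Step 5: the orientation is $\Phi$.*

By Lemma 1, $15-2\tau_e=\operatorname{ord}(w)\le6$, so $\tau_e\ge5$. Let $o$ be the vertex of degree six. Three edges enter $o$, so the remaining oriented $K_{3,3}$ has $\tau_e\ge2$. It has no source or sink, since its vertices have in-degree and out-degree two in $w$.

Name its sides so that at most four edges go from the $b$'s to the $a$'s. These edges cover all six vertices. If there are four, there are two cases up to renaming.

- They are $b_1a_1,\ b_1a_2,\ b_2a_3,\ b_3a_3$. The order $b_1,a_1,a_2,b_2,b_3,a_3$ has one backward edge.
- They are $b_1a_1,\ b_2a_1,\ b_2a_2,\ b_3a_3$. The order $a_3,b_2,a_2,b_1,a_1,b_3$ has one backward edge.

Both contradict $\tau_e\ge2$. So these edges form a matching $b_i\to a_i$. Balance forces $o\to a_i$ and $b_i\to o$, and hence $w=\Phi$. ∎

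### B. The optimal length

**Proposition 3.** *Every integral circulation $w$ on at most seven receivers satisfies*
$$[w]\le\|w\|+1,\qquad \|w\|=\max\{\operatorname{ord}(w),\operatorname{fen}(w)\}.$$

*Proof.* Subtract triangles that lower the norm by one for as long as possible. By Proposition 2, this gives
$$w=T_1+\dots+T_k+w',\qquad\|w\|=k+\|w'\|,\tag{7}$$
where $w'$ is zero or a copy of $\Phi$. Since $[\Phi]=\|\Phi\|+1$, the first claim follows.

By linear programming duality, $\|w\|$ is the maximum of $\langle w,z\rangle$ subject to $\langle T,z\rangle\le1$ for all triangles $T$. Orders and the arrays $z^*$ are feasible, so $\|w\|\ge\max\{\operatorname{ord}(w),\operatorname{fen}(w)\}$.

Regard $z$ as a functional on circulations. It is unchanged by adding $\pi_v-\pi_u$ to each $z_{uv}$, so its entries at one receiver may be prescribed freely. The feasible functionals form a polytope. It suffices to show that each vertex $z$ is an order or some $z^*$. Call a triangle *tight* if $\langle T,z\rangle=1$. The tight triangles span the circulations.

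Suppose first that $\langle\Phi,z\rangle=6$ for some labeling. By (5), all of $T_{ij},A_{ij},B_{ij}$ are tight for both $z$ and $z^*$. Normalize $y=z-z^*$ so that $y_{ov}=0$ for all $v$. The triangles $T_{ij}$ give $y_{a_ib_j}=0$ for $i\neq j$. The triangles $A_{ij}$ then give $y_{b_ja_j}=y_{a_ia_j}=-y_{b_ia_i}$ for all $i\ne j$. With three indices, this forces all these entries to vanish. Finally, $B_{ij}$ gives $y_{b_ib_j}=0$. Thus $z=z^*$.

Otherwise, let $\Sigma$ be the sum of all the tight triangles, say $K$ of them, and let $T$ be any triangle. For a large integer $N$, the circulation $T+N\Sigma$ is a nonnegative combination of tight triangles, so $z$ attains its norm. In its decomposition (7), $z$ must then attain the norm of every term. Hence $w'=0$, and $T+N\Sigma$ is a sum of $k$ tight triangles.

Summing the entries over all unordered pairs modulo two gives $k\equiv1+NK\pmod2$. Therefore $\langle T,z\rangle=k-NK$ is odd, and it equals $\pm1$. Fix a receiver $o$ and normalize $z_{ov}=1$ for all $v\ne o$. Then $z_{uv}=\langle(o,u,v),z\rangle=\pm1$ for $u,v\neq o$, so $z$ defines a tournament. A directed triangle in it would have value three. So the tournament is transitive, and $z$ is an order. ∎

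**Theorem 1.** *Let $\mathcal G$ be a generalized cycle with at most seven receivers, $n$ messages and net exchange $w$. Put*
$$R=\tfrac12\big(n+\max\{\operatorname{ord}(w),\operatorname{fen}(w)\}\big).$$
*For every $q$ and $t$ we have $\beta_q(t,\mathcal G)=\lceil tR\rceil$, and the cyclic code attains this length. In particular,*
$$\beta_q(1,\mathcal G)=l^*=n-\nu_e,\qquad\beta_q(\mathcal G)=R,$$
*and block length two attains the broadcast rate.*

*Proof.* By (1), Lemma 1 and Proposition 1, every code of block length $t$ has length at least $tR$. By Lemma 1 and Proposition 3, the cyclic code has length
$$\tfrac12\big(nt+[tw]\big)\le\tfrac12\big(nt+t\|w\|+1\big)=tR+\tfrac12.$$
This length is an integer, so it equals $\lceil tR\rceil$. The last assertion holds because $2R$ is an integer. ∎

**Remark 1.** Some limit on the number of receivers is necessary. Consider the graph on $\mathbb Z_{15}$ with steps $1,4,6$. Over any field with at least three elements, Zhang, Li and Li [16, Lemma 3] give an 11-dimensional space of edge assignments in which the values entering each vertex determine those leaving it. Reverse the edges, and broadcast the coset of the message vector modulo this space. This is an index code of length $34$.

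Now give the three steps weights $2,3,2$, for a total weight of $105$. A cycle whose steps sum to at least $30$ has weight at least $10$. The lightest ways to sum to $15$ are $6+6+1+1+1$ and $6+4+4+1$, both of weight $10$. So the cyclic code has rate at least $45-10.5>34$ at every block length. We do not settle the cases of 8 to 14 receivers.

## V. Beyond Seven Receivers: A Factor of Two for Linear Codes

Every edge is backward in exactly one of an order and its reverse, so $\tau_e\le n/2$. Uncoded transmission is therefore within a factor of two of $n-\tau_e$. We show that linear codes cannot guarantee a smaller factor.

### A. A converse from matrices attached to the receivers

**Proposition 4.** *Let $\mathbb L$ be a finite field containing $\mathbb F_q$, and let $r,d$ be positive integers. Attach a matrix $M_v\in\mathbb L^{d\times d}$ to each receiver of a generalized cycle. Assume one of the following.*

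1. *$\phi(z)=z+1$, and $\mathbb L$ has characteristic at least $r$.*
2. *$\phi(z)=\omega z$, where $\omega\in\mathbb L^\times$ has order at least $r$, and every $M_v$ is invertible.*

*For an edge $e$ from $u$ to $v$, put $D_e=M_v-\phi(M_u)$. Let $\bar\rho$ be the average rank of $D_e$ over all edges. Then every linear code over $\mathbb F_q$, of any block length, has rate at least*
$$n\Big(1-\frac1r-\frac{r\bar\rho}{d}\Big).$$

*Proof.* The kernel of the encoder has dimension $k\ge nt-l$. A kernel vector that vanishes on the edges leaving $v$ also vanishes on the edges entering $v$, since $v$ cannot distinguish it from zero. So there are $t\times t$ matrices $A_{ee'}$ such that, for every kernel vector $x$ and every edge $e$ entering $v$,
$$x_e=\sum_{e'\text{ leaving }v}A_{ee'}x_{e'}.$$
Let $A$ be the $nt\times nt$ matrix with these blocks and zeros elsewhere.

The matrices $X\in\mathbb L^{nt\times d}$ with $AX=X$ form a space of dimension at least $dk$. Write $X_e$ for the $t\times d$ block of $X$ at $e$. Let $W$ be the subspace on which
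$$X_e\,\phi(M_u)^jD_e=0\qquad\text{for every edge }e:u\to v\text{ and }0\le j<r.$$
These equations impose at most $rtn\bar\rho$ linear conditions, so $\dim W\ge dk-rtn\bar\rho$. For $X\in W$, induction on $j$ gives $X_eM_v^j=X_e\phi(M_u)^j$ for $j<r$.

For a polynomial $f$ of degree less than $r$, define $X*f$ by $(X*f)_e=X_ef(M_u)$, where $u$ is the tail of $e$. For $X\in W$ and $e:u\to v$,
$$\big(A(X*f)\big)_e=\sum_{e'\text{ leaving }v}A_{ee'}X_{e'}f(M_v)=X_ef(M_v)=X_ef(\phi(M_u)).$$
That is, $A(X*f)=X*(f\circ\phi)$.

We claim that the linear map
$$W^r\to\mathbb L^{nt\times d},\qquad\big(X^{(0)},\dots,X^{(r-1)}\big)\mapsto\sum_jX^{(j)}*z^j$$
is injective. In case 1, $A-I$ acts on the polynomial as the difference operator $f(z)\mapsto f(z+1)-f(z)$. If $j$ is the largest index with $X^{(j)}\ne0$, then $(A-I)^j$ sends the sum to $j!\,X^{(j)}\ne0$. In case 2, the summands lie in eigenspaces of $A$ with the distinct eigenvalues $\omega^j$. If the sum vanishes, so does each summand, and invertibility of the $M_u$ gives $X^{(j)}=0$.

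Hence $r(dk-rtn\bar\rho)\le ntd$. Together with $l\ge nt-k$, this proves the bound. ∎

### B. A generalized cycle that works for every field

We bound $\operatorname{ord}(w)$ by a dyadic argument, in the spirit of [17]. Here $\|\cdot\|_2$ is the operator norm.

**Lemma 2.** *Consider a directed graph with $m$ vertices and $n$ edges in which all in-degrees and out-degrees equal $s$. Let $P$ be its adjacency matrix divided by $s$. Its net exchange satisfies*
$$\operatorname{ord}(w)\le\tfrac n2\,\|P-P^{\mathsf T}\|_2\,\lceil\log_2m\rceil.$$

*Proof.* Bisect an order recursively, using $\lceil\log_2m\rceil$ levels. Each pair of vertices is separated exactly once. A split into sets $S,S'$ contributes
$$s\,\mathbf 1_S^{\mathsf T}(P-P^{\mathsf T})\mathbf 1_{S'}\le s\,\|P-P^{\mathsf T}\|_2\,\frac{|S|+|S'|}{2}.$$
The sets at one level are disjoint, and $sm=n$. ∎

**Definition 4.** For a large integer $r$, put
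$$d=r^4,\qquad B=d^5,\qquad\Lambda=d^9,\qquad\rho=\lceil3\log_{8/7}d\rceil.$$
Thus $\rho<d$.

- The graph $\mathcal G_0$ has vertex set $\mathbb Z_\Lambda^{d\times d}$. It has an edge $M\to M+I+\sum_{i=1}^{\rho}g_ix_iy_i^{\mathsf T}$ for each choice of integers $g_i\in[-B,B]$ and vectors $x_i,y_i\in\{0,1\}^d$.
- For a prime $p<r$, let $Q=Q(p)$ be the least power of $p$ that is at least $d^3$, and let $\omega$ generate $\mathbb F_Q^\times$. The graph $\mathcal G_p$ has vertex set $\mathbb F_Q^{d\times d}$. It has an edge $M\to\omega M+xy^{\mathsf T}$ for each choice of $x,y\in\mathbb F_Q^d$.
- The graph $\mathcal G^{(r)}$ is the tensor product of $\mathcal G_0$ and all the $\mathcal G_p$. Its vertices and edges are tuples of vertices and edges, one from each factor.

Each choice of edge parameters permutes the vertices, so all these graphs are regular and balanced. Let $P_0$ and $P_p$ be the normalized adjacency matrices of the factors.

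**Lemma 3.** *For large $r$, each factor has $\|P_i-P_i^{\mathsf T}\|_2\le2d^{-3}$, and $\mathcal G^{(r)}$ is a generalized cycle.*

*Proof.* Fix a nontrivial additive character $\psi$ of $\mathbb F_Q$, and put $\chi_\Theta(M)=\psi(\operatorname{tr}\Theta^{\mathsf T}M)$. Averaging over $x$ and $y$ gives
$$P_p\chi_\Theta=Q^{-\operatorname{rank}\Theta}\chi_{\omega\Theta}.$$
So $P_p$ has norm at most $1/Q\le d^{-3}$ on functions of mean zero. This proves the estimate for $P_p$.

The characters of $\mathbb Z_\Lambda^{d\times d}$ are indexed by $\theta\in(\Lambda^{-1}\mathbb Z/\mathbb Z)^{d\times d}$. They diagonalize $P_0$, with eigenvalues
$$e^{2\pi i\operatorname{tr}\theta}\,\gamma(\theta)^\rho,\qquad\gamma(\theta)=\operatorname*{avg}_{g,x,y}\ e^{2\pi i\,g\,x^{\mathsf T}\theta y}.$$
The number $\gamma(\theta)$ is real, because the range of $g$ is symmetric. It suffices to show that $|\sin(2\pi\operatorname{tr}\theta)|\,|\gamma(\theta)|^\rho\le d^{-3}$.

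Write $|\xi|_{\mathbb T}$ for the distance from $\xi$ to the nearest integer. If $|\theta_{jj}|_{\mathbb T}\le2/B$ for all $j$, the sine has absolute value at most $4\pi d/B\le d^{-3}$.

Otherwise, choose $j$ with $|\theta_{jj}|_{\mathbb T}>2/B$, and fix all coordinates of $x$ and $y$ except the $j$th. The four resulting values of $\xi=x^{\mathsf T}\theta y$ have alternating sum $\theta_{jj}$. So one of them has $|\xi|_{\mathbb T}>1/(2B)$, and for that value
$$\Big|\operatorname*{avg}_g e^{2\pi ig\xi}\Big|\le\frac1{2(2B+1)|\xi|_{\mathbb T}}<\frac12.$$
Thus $|\gamma(\theta)|\le7/8$, and $|\gamma(\theta)|^\rho\le d^{-3}$.

Every $\theta\ne0$ has $|\gamma(\theta)|<1$: compare the term $g=0$ with the term $g=1$ for suitable unit vectors $x,y$. So every factor, and hence the product, strictly contracts functions of mean zero. Therefore $\mathcal G^{(r)}$ is connected.

Finally, each step of $\mathcal G_0$ is a nonzero integer matrix, because $\rho<d$. Its entries have absolute value at most $1+\rho B\le d^6<\Lambda$. So neither $\mathcal G_0$ nor the product has loops. ∎

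**Theorem 2.** *For all sufficiently large $r$, the generalized cycle $\mathcal G^{(r)}$ satisfies*
$$n-\tau_e\le\Big(\frac12+\frac1r\Big)n,$$
*while every linear index code for it, over any finite field and of any block length, has rate at least $(1-2/r)n$. Consequently, the supremum over generalized cycles of the ratio between the best linear rate and $n-\tau_e$ is exactly two.*

*Proof.* There are at most $r$ factors, and each $P_i$ has operator norm one. Replacing the factors by their transposes one at a time, Lemma 3 gives $\|P-P^{\mathsf T}\|_2\le2r/d^3$. Since $Q<rd^3\le\Lambda$, we also have $\log_2m\le9rd^2\log_2d$. By Lemma 2,
$$\frac{\operatorname{ord}(w)}n=O\Big(\frac{r^2\log d}{d}\Big)=O\Big(\frac{\log r}{r^2}\Big).$$
Lemma 1 now gives the bound on $n-\tau_e$.

Consider a linear code over $\mathbb F_q$, of characteristic $p$.

Suppose $p\ge r$. Represent the $\mathcal G_0$ coordinate of each receiver by an integer matrix with entries in $\{0,\dots,\Lambda-1\}$, and let $M_v$ be its reduction modulo $p$. The fraction of edges on which some entry wraps around modulo $\Lambda$ is at most $d^2\cdot d^6/\Lambda=1/d$. On every other edge, $M_v-M_u-I$ has rank at most $\rho$. So case 1 of Proposition 4 applies with $\bar\rho\le\rho+1$.

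Suppose $p<r$. Take a finite field $\mathbb L$ containing $\mathbb F_q$ and $\mathbb F_Q$. Let $M_v$ be an invertible matrix obtained from the $\mathcal G_p$ coordinate $M$ of $v$ by adding a matrix of rank $\dim\ker M$. A uniformly random $M$ has fewer than two kernel vectors on average, and $|\ker M|\ge1+\dim\ker M$. So the average of $\dim\ker M$ is less than one. Each end of a uniformly random edge is a uniformly random vertex. Hence case 2 of Proposition 4 applies with $\bar\rho\le3$.

In both cases $r\bar\rho/d=O(r^{-3}\log r)\le1/r$, so the rate is at least $(1-2/r)n$. The last assertion follows by letting $r$ grow, since uncoded transmission has rate $n\le2(n-\tau_e)$. ∎

**Remark 2.** Theorem 2 applies to $l^*$ and to the vector linear broadcast rate. Its proof uses linearity, and it does not show that the unrestricted ratio $\beta_q/(n-\tau_e)$ approaches two.
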